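\documentclass[twoside]{siamltex}

\newtheorem{example}{Example}[section]
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\I}{{\cal I}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\supp}{\mathrm{supp}\,}

\title{{\bf Strong $M$-tensors and finite lattices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle


\begin{abstract}
A complementarity problem induced by a strong $M$-matrix has exactly one solution. We ask what replaces this single point for a strong $M$-tensor of order $m\geq 3$. We show that, up to order isomorphism, the solution sets are precisely the finite lattices, and that symmetric tensors of any fixed order produce all of them. In dimension $n$, a chain of solutions has at most $2n-1$ elements, and this is sharp in every order. The largest possible number of solutions is $3^{n-1}$ when $m=3$ or $n=2$, and it lies between $(1-3/m)\,m^{n-1}$ and $m^{n-1}$ when $n\geq 3$. For the associated tensor equation, we determine the largest possible number of positive solutions to within $m-3$.
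\end{abstract}

\section{Introduction}
A real tensor $\A=[a_{i_1\,i_2\,\cdots\,i_m}]$ of order $m$ and dimension $n$ induces the map $F(x)=\A x^{m-1}$ on $R^n$ with components
$$F_i(x):=\sum_{i_2,\ldots,i_m=1}^{n}a_{i\,i_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
For $q\in R^n$, the {\it tensor complementarity problem} TCP$(\A,q)$ asks for a vector $x$ satisfying
$$x\geq 0,\quad F(x)+q\geq 0,\quad\mbox{and}\quad \langle x,F(x)+q\rangle=0.$$
We write $\SOL(\A,q)$ for its solution set, ordered componentwise. Our concern is with {\it strong $M$-tensors}. These are the tensors $\A=r\I-\B$, where $\I$ is the identity tensor, $\B$ has nonnegative entries, and $r$ exceeds the spectral radius of $\B$.

\gap

When $m=2$, the problem has a unique solution for every $q$. Gowda, Luo, Qi, and Xiu \cite{glqx} showed that existence carries over to higher orders while uniqueness does not: they gave a fourth order problem in two variables with two solutions. They then turned to conditions that restore uniqueness. Their example suggests another question, which does not appear to have been considered: {\it when uniqueness fails, which ordered sets occur as $\SOL(\A,q)$, and how large can they be?}

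\gap

Earlier work deals mainly with the extreme solutions. Luo, Qi, and Xiu \cite{luo-qi-xiu} obtained a least solution of the complementarity problem. For the equation $F(x)+q=0$, Ding and Wei \cite{ding-wei} proved that there is a unique positive solution when $q<0$, and Li, Guan, and Wang \cite{li-guan-wang} proved that the set of nonnegative solutions, if nonempty, has a greatest element. Extending an example of Bai et al.\ \cite{bai-et-al}, Guo \cite{guo} exhibited fourth order problems with $2^{n/2}$ solutions. Finiteness of solution sets for other classes of tensors is studied in \cite{palpandi-sharma}. Hieu et al.\ \cite{hieu-et-al} observed that a complementarity problem given by polynomials $f_i$ of degree $m-1$ has at most $m^n$ solutions, provided the equations $x_if_i(x)=0$ have finitely many complex solutions. Their example attaining this bound is not of the form TCP$(\A,q)$.

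\gap

In the first part of the article, we settle the order-theoretic question. The theorems of B\'ezout and Tarski quickly show that $\SOL(\A,q)$ is always a finite lattice. We prove that nothing more can be said in general: {\it in each order $m\geq 3$, every lattice with $n$ elements is the solution set for some symmetric strong $M$-tensor of dimension $n$} (Theorem \ref{universal}). In a fixed dimension, however, there is a restriction that does not involve the order at all: {\it a chain of solutions has at most $2n-1$ elements} (Theorem \ref{chains}).

In the second part, we count. Let $N(m,n)$ be the largest number of solutions of TCP$(\A,q)$, and $P(m,n)$ the largest number of positive solutions of $F(x)+q=0$, over all $q$ and all strong $M$-tensors of order $m\geq 3$ and dimension $n$. We show that $N(3,n)=3^{n-1}$, $N(m,2)=3$, and
$$(m-2)(m^{n-2}-1)\leq N(m,n)\leq m^{n-1}-(m-3)(n-1)\qquad (n\geq 3),$$
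$$(m-1)^{n-1}-(m-3)\leq P(m,n)\leq (m-1)^{n-1}\qquad (n\geq 2).$$
Thus the sign pattern of an $M$-tensor allows only three solutions in two variables, yet for large $m$ it hardly affects the algebraic count once there are three variables.

\gap

Section 2 collects the tools we need. Section 3 characterizes the solution sets, and Section 4 treats chains. The estimates for $N(m,n)$ and $P(m,n)$ are proved in Section 5.

\section{Preliminaries}
From now on, $m\geq 3$ and $d:=m-1$. Inequalities between vectors, strict or not, are meant componentwise. We let $\supp x:=\{i:x_i\neq 0\}$ and write $e$ for the vector of ones. A {\it lattice} is a nonempty partially ordered set in which any two elements $a,b$ have a least upper bound $a\vee b$ and a greatest lower bound. A {\it chain} is a totally ordered subset.

A {\it $Z$-tensor} is one whose off-diagonal entries are nonpositive. Writing it as $\A=r\I-\B$ with $\B$ nonnegative and putting $B(x):=\B x^{m-1}$, we have
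$$F_i(x)=rx_i^d-B_i(x),$$
where $B_i$ is a form of degree $d$ with nonnegative coefficients. We recall three known results.

\gap

\begin{proposition}\label{equivalent} (\cite[Theorem 4.3]{glqx}; see also \cite{ding-qi-wei}) For a $Z$-tensor $\A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\A$ is a strong $M$-tensor.
\item[(b)] $F(v)>0$ for some $v>0$.
\item[(c)] Every nonzero $x\geq 0$ has an index $i$ with $x_iF_i(x)>0$.
\item[(d)] $\SOL(\A,q)=\{0\}$ whenever $q\geq 0$.
\end{enumerate}
\end{proposition}

\gap

\begin{proposition}\label{tarski} (Tarski \cite{tarski}) The fixed points of an order preserving self-map of a nonempty box $\{x\in R^n:l\leq x\leq u\}$ form a lattice in the induced order. In particular, a fixed point exists.
\end{proposition}

\gap

\begin{proposition}\label{bezout} (B\'ezout; see \cite[Chapter 3]{clo}) Consider $k$ polynomials of degree $d$ in $k$ variables. If their homogeneous parts of degree $d$ have no common zero in $C^k\setminus\{0\}$, then the polynomials have at most $d^k$ common zeros in $C^k$.
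\end{proposition}

\gap

The next lemma restates the known fact that zero is not an eigenvalue of any principal subtensor of a strong $M$-tensor.

\gap

\begin{lemma}\label{nonvanishing} Let $\A$ be a strong $M$-tensor and $0\neq z\in C^n$. Then $F_i(z)\neq 0$ for some $i\in\supp z$.
\end{lemma}
\begin{proof} Take $v>0$ with $F(v)>0$, and let $t:=|z_i|/v_i$ be the largest of the ratios $|z_j|/v_j$. Then $t>0$ and $|B_i(z)|\leq t^dB_i(v)<rt^dv_i^d=r|z_i|^d$.
\end{proof}

\gap

Most of our examples are obtained by homogenization. We call a system $g=(g_1,\ldots,g_k)$ of real polynomials in $x_1,\ldots,x_k$ {\it admissible} if
$$g_i(x)=\alpha_ix_i^d-p_i(x)+c_i,$$
where $\alpha_i>0$, $c_i\in R$, and
\begin{enumerate}
\item[(i)] $p_i$ has degree at most $d$, nonnegative coefficients, and no constant term;
\item[(ii)] each monomial of degree $d$ in $p_i$ is divisible by one of $x_1,\ldots,x_{i-1}$.
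\end{enumerate}
Monomials of lower degree may involve any of the variables. We write NCP$(g)$ for the problem $x\geq 0$, $g(x)\geq 0$, $\langle x,g(x)\rangle=0$.

\gap

\begin{lemma}\label{homogenize} Let $g$ be admissible and $q:=(-1,c_1,\ldots,c_k)$. There is a strong $M$-tensor $\A$ of order $m$ and dimension $k+1$ such that
$$\SOL(\A,q)=\{(1,x):x\mbox{ solves {\rm NCP}}(g)\},$$
and $F(1,x)+q=(0,g(x))$ for all $x\in R^k$.
\end{lemma}
\begin{proof} Introduce a variable $x_0$ and put
$$F_0:=x_0^d,\qquad F_i:=\alpha_ix_i^d-x_0^d\,p_i(x/x_0)\quad (1\leq i\leq k).$$
These forms come from a $Z$-tensor $\A$. Given a nonzero $(x_0,x)\geq 0$, let $i\geq 0$ be the first index with $x_i>0$. By (ii), $F_i$ is a positive multiple of $x_i^d$ at this point. Hence $\A$ is a strong $M$-tensor by Proposition \ref{equivalent}(c). The complementarity conditions for the index $0$ say that $x_0=1$, and the remaining ones are then NCP$(g)$.
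\end{proof}

\gap

\begin{example}\label{product} {\rm Let each $g_i$ be one of
$$x_i^d-3x_i+1,\qquad x_i^d-x_i,\qquad x_i^d-1,$$
so that $q_i$ is $1$, $0$, or $-1$. The corresponding one-variable complementarity problems have three, two, and one solutions, respectively. Hence $\SOL(\A,q)$ is a product of chains of these sizes. If we always take the first polynomial, we obtain $3^{n-1}$ solutions in dimension $n=k+1$, including a chain with $2n-1$ elements.}
\end{example}

\section{Solution sets; the lattice property}
We begin with the necessary conditions. No nondegeneracy assumption is made on $\A$ or $q$.

\gap

\begin{theorem}\label{basic} Suppose $\A$ is a strong $M$-tensor and $q\in R^n$. Then the following hold:
\begin{enumerate}
\item[(a)] For each nonempty index set $I$, at most $d^{|I|-1}$ vectors $x\geq 0$ with support $I$ satisfy $F_i(x)+q_i=0$ for all $i\in I$.
\item[(b)] $\SOL(\A,q)$ is a finite lattice.
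\end{enumerate}
\end{theorem}
\begin{proof} $(a)$ Set the variables outside $I$ equal to zero. By Lemma \ref{nonvanishing} and Proposition \ref{bezout}, the equations have at most $d^{|I|}$ complex solutions. Multiplying a solution by a $d$th root of unity gives another solution. In this way each positive solution accounts for $d$ complex ones, and different positive solutions account for disjoint sets.

$(b)$ Finiteness follows from $(a)$. A vector $x\geq 0$ solves TCP$(\A,q)$ if and only if $x=T(x)$, where
\begin{equation}\label{T}
T_i(x):=\left(r^{-1}\max\{0,\,B_i(x)-q_i\}\right)^{1/d}.
\end{equation}
This is a truncated form of the Jacobi map of \cite{ding-wei,guo}, and it preserves order on $R^n_+$. Take $v>0$ with $F(v)>0$. For large $t$, the box $\{x:0\leq x\leq tv\}$ contains all solutions, and $F(tv)+q\geq 0$. The last inequality gives $T(tv)\leq tv$, so $T$ maps the box into itself. Proposition \ref{tarski} now applies.
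\end{proof}

\gap

For the converse, we use the classical representation of a lattice by its principal ideals \cite{birkhoff}. We build a tensor that has exactly one solution supported on each principal ideal, and no other solution.

\gap

\begin{theorem}\label{universal} Fix $m\geq 3$. For a partially ordered set $L$, the following are equivalent:
\begin{enumerate}
\item[(a)] $L$ is a finite lattice.
\item[(b)] $L$ is order isomorphic to $\SOL(\A,q)$ for some symmetric strong $M$-tensor $\A$ of order $m$ and dimension $|L|$, where $-q$ is a coordinate vector.
\item[(c)] $L$ is order isomorphic to $\SOL(\A,q)$ for some strong $M$-tensor $\A$ of order $m$ and some $q$.
\end{enumerate}
\end{theorem}
\begin{proof} Clearly $(b)\Rightarrow(c)$, and $(c)\Rightarrow(a)$ is Theorem \ref{basic}.

$(a)\Rightarrow(b)$: Let $n=|L|$, let $o$ be the least element of $L$, and put $L_a:=\{c\in L:c\leq a\}$. Index the coordinates by $L$. Call an $m$-tuple of elements of $L$ {\it balanced} if each entry is less than or equal to the join of the other $m-1$ entries. The following tuples, padded with copies of $o$ to length $m$, are balanced:
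\begin{equation}\label{tuples}
(c,a,a)\ \mbox{ for }c\leq a,\qquad (a\vee b,a,b),\qquad (c,c).
\end{equation}
Let $\B$ have entry one at each balanced tuple and zero elsewhere, and put
$$\A:=r\I-\B,\qquad r:=n^d+1.$$
Then $\A$ is symmetric, and it is a strong $M$-tensor because $F(e)>0$. Let $q_o=-1$ and $q_c=0$ for $c\neq o$. By (\ref{T}), the solutions are the vectors $x\geq 0$ with
\begin{equation}\label{lattice equations}
rx_o^d=B_o(x)+1,\qquad rx_c^d=B_c(x)\quad(c\neq o).
\end{equation}
We prove three claims.

{\it The support of any solution is of the form $L_a$.} By (\ref{lattice equations}), it contains $o$. The first tuple in (\ref{tuples}) shows that it is closed downward, and the second shows that it is closed under joins. So it equals $L_a$, where $a$ is the join of its elements.

{\it Every $L_a$ is the support of a solution.} As $d\geq 2$, there is $\varepsilon\in(0,1)$ with $\varepsilon r^{-(d-1)/d}\geq r\varepsilon^d$. Consider the box
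$$r^{-1/d}\leq x_o\leq 1,\qquad \varepsilon\leq x_c\leq 1\quad(c\in L_a\setminus\{o\}),\qquad x_c=0\quad(c\notin L_a),$$
and let $x$ belong to it. If the last $d$ entries of a balanced tuple lie in $L_a$, then so does the first. Thus $T_c(x)=0$ for $c\notin L_a$. The choice of $r$ gives $T(x)\leq e$, and clearly $T_o(x)\geq r^{-1/d}$. For $c\in L_a\setminus\{o\}$, the third tuple in (\ref{tuples}) gives
$$rT_c(x)^d\geq x_cx_o^{d-1}\geq r\varepsilon^d.$$
Hence $T$ maps the box into itself and has a fixed point there.

{\it If $x,y$ are solutions with $\supp x\subseteq\supp y$, then $x\leq y$.} Let $t$ be the maximum of $x_c/y_c$ over $c\in\supp y$, so that $x\leq ty$. Suppose $t>1$. Then
$$rx_o^d=B_o(x)+1<t^d(B_o(y)+1)=r(ty_o)^d,$$
so $x_o<ty_o$. For any other $c\in\supp y$, the form $B_c$ contains the monomial $x_cx_o^{d-1}$, which is strictly smaller at $x$ than at $ty$. By (\ref{lattice equations}), $x_c<ty_c$ as well. This contradicts the definition of $t$.

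Together, the claims show that each $L_a$ supports exactly one solution $x^{(a)}$, that there are no other solutions, and that $x^{(a)}\leq x^{(b)}$ if and only if $a\leq b$.
\end{proof}

\gap

\noindent{\bf Remarks. } The solution lattice need not be distributive, so its operations are in general not the componentwise minimum and maximum. By (\ref{lattice equations}), every finite lattice is also the set of nonnegative solutions of a strong $M$-tensor equation with nonnegative right-hand side, which is the setting of \cite{bai-et-al,guo}. By symmetry of $\A$, it is also the set of Karush--Kuhn--Tucker points of $\frac{1}{m}\langle F(x),x\rangle-x_o$ on $R^n_+$.

\section{Chains of solutions}
The bound in Theorem \ref{basic}(a) grows with the order. The length of a chain, in contrast, is controlled by the signs of $q$ alone. The reason is that $B$ is concave as a function of the variables $x_i^d$.

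\gap

\begin{theorem}\label{chains} Suppose $\A$ is a strong $M$-tensor of dimension $n$, and $q$ has $n_+$ positive components and $n_0$ zero components. Then every chain in $\SOL(\A,q)$ has at most
$$2n_++n_0+1$$
elements. For every $m\geq 3$, this bound is attained for each sign pattern of $q$ with a negative entry. The maximum size of a chain of solutions in dimension $n$ is $2n-1$.
\end{theorem}
\begin{proof} Example \ref{product} gives the sharpness. The last assertion follows from the others, since either $n_++n_0\leq n-1$, or $q\geq 0$ and zero is the only solution.

Let $x^{(0)}\leq x^{(1)}\leq\cdots\leq x^{(s)}$ be distinct solutions. Their supports are nested and contain every $i$ with $q_i<0$. So at most $n_++n_0$ of the steps $x^{(j-1)}\rightarrow x^{(j)}$ enlarge the support. Call the other steps {\it level}, and put
$$D_j:=\{i:x_i^{(j-1)}<x_i^{(j)}\}.$$
It suffices to prove the following claim, which shows that there are at most $n_+$ level steps.

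{\it For each level step $j$, the set $D_j$ contains an index $i$ with $q_i>0$ that lies in $D_{j'}$ for no earlier level step $j'$.}

Suppose the claim fails for $j$. Write $x:=x^{(j-1)}$ and $y:=x^{(j)}$, and let $S$ be their common support. For $i,l\in S$, say that $i$ {\it depends on} $l$ if $B_i$ has a monomial, with positive coefficient, that involves $x_l$ and involves only variables indexed by $S$. Choose a minimal nonempty set $E\subseteq D_j$ such that no index in $E$ depends on an index in $D_j\setminus E$. For any $i\in E$, the set consisting of $i$ and the indices reachable from it by successive dependences within $E$ has the same property. By minimality, the dependence graph on $E$ is strongly connected.

{\it Step 1. There is a vector $w$ with $0\leq w\leq x$ and}
\begin{equation}\label{sub}
w_i<x_i,\qquad F_i(w)+q_i\leq 0\qquad(i\in E).
\end{equation}
If no earlier level step $j'$ has $D_{j'}\cap E\neq\emptyset$, then $q_i\leq 0$ on $E$ because the claim fails, and we take $w=0$. Otherwise, let $j'$ be the last such step and take $w:=x^{(j'-1)}$.

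Let $i\in E$. If $w_i>0$, then $F_i(w)+q_i=0$. If $w_i=0$, then also $x_i^{(j')}=0$, as step $j'$ is level. In that case coordinate $i$ changes in no step up to and including $j'$, and in no level step strictly between $j'$ and $j$. Hence $q_i\leq 0$, and $F_i(w)+q_i=-B_i(w)+q_i\leq 0$.

Next, $w_l<x_l$ for $l\in D_{j'}\cap E$. Suppose $i\in E$ depends on some $l$ with $w_l<x_l$. Then $B_i(w)<B_i(x)$. This forces $w_i<x_i$, since $w_i=x_i>0$ would give $B_i(w)=rx_i^d+q_i=B_i(x)$. By strong connectivity, $w_i<x_i$ throughout $E$. This proves (\ref{sub}).

{\it Step 2. Passing to concave functions.} For $u\in R^E_+$, let $\xi(u)$ be the vector with components $u_i^{1/d}$ on $E$ and $x_i$ off $E$. Define
$$\Psi_i(u):=B_i(\xi(u))-q_i-ru_i\qquad(i\in E).$$
A product of powers of the $u_l$ with nonnegative exponents of sum at most one is concave on $R^E_+$. Thus each $\Psi_i$ is concave there, and it is real analytic for $u>0$. Let $\alpha,\beta,\gamma\in R^E$ have components $w_i^d$, $x_i^d$, $y_i^d$. Then
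$$0\leq\alpha<\beta<\gamma,\qquad \Psi(\alpha)\geq 0,\qquad \Psi(\beta)=\Psi(\gamma)=0.$$
Here $\Psi(\alpha)\geq 0$ follows from (\ref{sub}) and $\xi(\alpha)\geq w$. Also, $\Psi(\gamma)=0$ because $\xi(\gamma)$ and $y$ both have support $S$ and differ only on $D_j\setminus E$.

{\it Step 3. The contradiction.} The Jacobian of $\Psi$ at $\beta$ is $J-rI$, where $J\geq 0$ and $J_{il}>0$ exactly when $i$ depends on $l$. So $J$ is irreducible or of size one. By the Perron--Frobenius theorem, $\pi^{\top}J=\rho\,\pi^{\top}$ for some $\pi>0$ and $\rho\geq 0$. Concavity gives
$$(J-rI)(\beta-\alpha)\leq 0\qquad\mbox{and}\qquad (J-rI)(\gamma-\beta)\geq 0.$$
Multiplying the first inequality by $\pi^{\top}$, we get $\rho\leq r$. Multiplying the second by $\pi^{\top}$, we then get $(J-rI)(\gamma-\beta)=0$.

Thus each concave function $t\mapsto\Psi_i(\beta+t(\gamma-\beta))$ vanishes at $0$ and $1$ and has derivative zero at $0$. It therefore vanishes on $[0,1]$ and, being analytic, for all $t\geq 0$. Divide by $t$ and let $t\rightarrow\infty$. We obtain $F_i(z)=0$ for all $i\in E$, where $z_i=(\gamma_i-\beta_i)^{1/d}$ on $E$ and $z_i=0$ elsewhere. This contradicts Lemma \ref{nonvanishing}.
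\end{proof}

\gap

\noindent{\bf Remarks. } When $q<0$, the lattice has no chain with two elements and so is a single point. This special case is the uniqueness theorem of Ding and Wei \cite{ding-wei}. The theorem also shows that a totally ordered $L$ requires dimension at least $(|L|+1)/2$. Hence, as a bound in terms of $|L|$, the dimension in Theorem \ref{universal}(b) is optimal up to a factor of two, however large the order.

\section{Some refined results on the number of solutions}
We now estimate the numbers $N(m,n)$ and $P(m,n)$ defined in the Introduction.

\gap

\noindent{\bf An upper bound}\\
Theorem \ref{basic}(a) can be improved for supports of size two. This is enough to give an exact answer in order three and in dimension two.

\gap

\begin{theorem}\label{upper} For all $m\geq 3$ and $n\geq 1$,
$$N(m,n)\leq m^{n-1}-(m-3)(n-1).$$
If $m=3$ or $n\leq 2$, then equality holds and $N(m,n)=3^{n-1}$.
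\end{theorem}
\begin{proof} If $q\geq 0$, there is only one solution. Otherwise fix $j$ with $q_j<0$, so that the support of every solution contains $j$.

We show that at most two solutions have a given support $\{i,j\}$. By Proposition \ref{equivalent}(c), the principal subtensor on $\{i,j\}$ is a strong $M$-tensor, so we may work in the variables $(x_i,x_j)$ alone. If $q_i<0$, there is only one solution by the preceding remark. Let $q_i\geq 0$. The ratio $t=x_i/x_j$ determines the solution through $x_j^dF_j(t,1)=|q_j|$, and it is a positive root of
$$|q_j|\,F_i(t,1)+q_i\,F_j(t,1).$$
This polynomial is nonzero: otherwise $F_i$ would be a multiple of $F_j$, and a nontrivial complex zero of the binary form $F_j$ would violate Lemma \ref{nonvanishing}. Its coefficients of $t,\ldots,t^{d-1}$ are nonpositive. By Descartes' rule of signs, it has at most two positive roots.

Using Theorem \ref{basic}(a) for the other supports, we bound the number of solutions by
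$$\sum_{I\ni j}d^{|I|-1}-(n-1)(d-2)=m^{n-1}-(m-3)(n-1).$$
If $m=3$ or $n\leq 2$, this equals $3^{n-1}$, which is attained in Example \ref{product}.
\end{proof}

\gap

\noindent{\bf Problems with many solutions}\\
The case $n=2$ and Theorem \ref{chains} might suggest a bound that is independent of the order. In fact, for $n\geq 3$ the upper bound above has the right size. In the construction, one equation has negative coefficients on all nonconstant monomials of degree less than $d$. Adding multiples of it to the other equations corrects their signs without changing their values on its zero set.

In the rest of this section, $k:=n-1$ and $\sigma_i=\sigma_i(x):=x_1+\cdots+x_i$.

\gap

\begin{theorem}\label{lower} For all $m\geq 3$ and $n\geq 3$,
$$N(m,n)\geq (m-2)(m^{n-2}-1)>\Big(1-\frac{3}{m}\Big)m^{n-1}.$$
\end{theorem}
\begin{proof} The second inequality holds because $m-2<m^{n-2}$. For the first, put $\sigma:=\sigma_k$ and
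$$\tau_i:=x_1+(x_i+x_{i+1}+\cdots+x_k)\qquad(2\leq i\leq k).$$

{\it Step 1. The system.} Take a monic polynomial $\varphi$ of degree $d-1$ with $d-1$ distinct roots in $(0,1)$, and let
$$G_1:=2^{d-1}-(1+\sigma)^{d-1}+\eta\,\varphi(x_1).$$
Fix $\eta>0$ so small that every nonconstant monomial of degree less than $d$ has a negative coefficient in $G_1$. The part of $G_1$ of degree $d-1$ is $-Q$, where $Q:=\sigma^{d-1}-\eta x_1^{d-1}$. Choose $\kappa>0$ such that, for every $s\in(1,1+\kappa)$, the equation
\begin{equation}\label{slice}
2^{d-1}-(1+s)^{d-1}+\eta\,\varphi(t)=0
\end{equation}
has $d-1$ simple roots $t\in(0,1)$. Choose sets $\Lambda_2,\ldots,\Lambda_k\subset(1,1+\kappa)$ of $d$ elements each, such that every element of $\Lambda_i$ exceeds every element of $\Lambda_{i+1}$. For $2\leq i\leq k$, let
$$f_i(t):=\prod_{\lambda\in\Lambda_i}(\lambda-t),\qquad G_i:=f_i(\tau_i)+\left((-1)^d\sigma+K\sigma_{i-1}+K'\right)G_1,$$
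where the constants $K$ and $K'$ are chosen as follows.

The part of $G_i$ of degree $d$ is
$$(-1)^d(\tau_i^d-\sigma Q)-K\sigma_{i-1}Q.$$
The form $\tau_i^d-\sigma Q$ vanishes when $x_1=\cdots=x_{i-1}=0$, so each of its monomials is divisible by one of these variables. The monomials of degree $d$ with this property are exactly those of $\sigma_{i-1}Q$, where they have positive coefficients. We fix $K$ so large that all of them have negative coefficients in $G_i$. We then fix $K'$ so large that all nonconstant monomials of lower degree also have negative coefficients in $G_i$. With these choices,
$$g_i:=\delta x_i^d+G_i\qquad(1\leq i\leq k)$$
is an admissible system for every $\delta>0$.

{\it Step 2. Solutions for $\delta=0$.} Select a nonempty set $S=\{i_1<\cdots<i_l\}\subseteq\{2,\ldots,k\}$, numbers $\lambda_j\in\Lambda_{i_j}$, and a root $t$ of (\ref{slice}) with $s=\lambda_1$. There are $((d+1)^{k-1}-1)(d-1)$ selections. Define
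$$x_1:=t,\qquad x_{i_j}:=\lambda_j-\lambda_{j+1}\quad(j<l),\qquad x_{i_l}:=\lambda_l-t,$$
and let the other coordinates be zero. Then $x\geq 0$ has support $\{1\}\cup S$, and $\tau_{i_j}=\lambda_j$ and $\sigma=\lambda_1$ at $x$. Hence different selections give different points, and $G_i(x)=0$ for $i\in\{1\}\cup S$.

For any other $i$, the value of $\tau_i$ is either $t$ or some $\lambda_j$ with $i_j>i$. In both cases it lies below all elements of $\Lambda_i$, so $G_i(x)=f_i(\tau_i)>0$.

{\it Step 3. Persistence.} On the subspace of vectors supported in $\{1\}\cup S$, the functions $\tau_{i_1},\ldots,\tau_{i_l},x_1$ are linear coordinates, and $\sigma=\tau_{i_1}$. Since $G_1(x)=0$, row operations reduce the Jacobian of $(G_{i_1},\ldots,G_{i_l},G_1)$ at $x$ to that of $(f_{i_1}(\tau_{i_1}),\ldots,f_{i_l}(\tau_{i_l}),G_1)$. In these coordinates the latter is triangular, with nonzero diagonal entries $f'_{i_j}(\lambda_j)$ and $\eta\varphi'(t)$.

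By the implicit function theorem and the strict inequalities in Step 2, for small $\delta>0$ these finitely many points move to distinct solutions of NCP$(g)$. Lemma \ref{homogenize} finishes the proof.
\end{proof}

\gap

\noindent{\bf Positive solutions of $F(x)+q=0$}\\
It was noted in \cite{glqx} that the map $F$ of a strong $M$-tensor need not be injective. We show that, even on the positive orthant, a fiber of $F$ can be almost as large as B\'ezout's theorem permits. The deficit does not grow with the dimension.

\gap

\begin{theorem}\label{positive} For all $m\geq 3$ and $n\geq 2$,
$$(m-1)^{n-1}-(m-3)\leq P(m,n)\leq (m-1)^{n-1}.$$
\end{theorem}
\begin{proof} The upper bound is Theorem \ref{basic}(a). For the lower bound, Lemma \ref{homogenize} reduces the task to finding an admissible system with at least $d^k-d+2$ positive zeros.

{\it Step 1. The system.} For $0\leq\theta\leq 1/d$, put
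$$h_\theta(u,s):=(u-d\,s)\prod_{j=1}^{d-1}\big(u+(1-j\theta)s\big).$$
The coefficient of $u^d$ is one. For $1\leq j\leq d$, the coefficient of $u^{d-j}s^j$ in $h_0$ is
$${d-1\choose j}-d{d-1\choose j-1}<0.$$
Let $\varphi$ be a monic polynomial of degree $d$ with $d$ distinct roots in the interval $U:=(-(d+1)^{-k},0)$. Then $\varphi(0)>0$. With $y:=x-e$, define
$$g_1:=\varepsilon\varphi(y_1)+(1+k)^{d-1}-(1+\sigma_k(x))^{d-1},$$
$$g_i:=h_\theta(y_i,\sigma_{i-1}(y))+Kg_1\qquad(2\leq i\leq k).$$

Regard these as polynomials in $x$. Fix $K$ so large that, when $\varepsilon=\theta=0$, every nonconstant monomial of degree less than $d$ has a negative coefficient in each $g_i$. The part of degree $d$ is $\varepsilon x_1^d$ for $g_1$, and
$$h_\theta(x_i,\sigma_{i-1}(x))+K\varepsilon x_1^d$$
for $g_i$ with $i\geq 2$. The latter involves only $x_1,\ldots,x_i$. When $\varepsilon=\theta=0$, every monomial of degree $d$ in these variables, except $x_i^d$, has a negative coefficient in it. All these strict inequalities persist, so $g$ is admissible for all sufficiently small $\varepsilon>0$ and $\theta>0$. Fix such an $\varepsilon$ with $\varepsilon\varphi(1)<1$. We shall decrease $\theta$ further.

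{\it Step 2. The zeros.} For each
$$\mu=(\mu_2,\ldots,\mu_k)\in\{d+1,\,\theta,\,2\theta,\ldots,(d-1)\theta\}^{k-1},$$
define $w\in R^k$ by $w_1=1$ and $\sigma_i(w)=\mu_i\sigma_{i-1}(w)$. Then $w_i=(\mu_i-1)\sigma_{i-1}(w)$, so $h_\theta(w_i,\sigma_{i-1}(w))=0$ for $i\geq 2$. Also, $|w_i|\leq(d+1)^k$ for all $i$. On the line $x=e+tw$ we therefore have $g_i=Kg_1$ for $i\geq 2$, and
\begin{equation}\label{line}
g_1=\varepsilon\varphi(t)+(1+k)^{d-1}-(1+k+\nu t)^{d-1},\qquad \nu:=\mu_2\cdots\mu_k,
\end{equation}
where the empty product is one.

Suppose some $\mu_i$ differs from $d+1$. Then $\nu\rightarrow 0$ as $\theta\rightarrow 0$, so the polynomial (\ref{line}) tends to $\varepsilon\varphi(t)$. For small $\theta>0$, it has $d$ distinct roots $t\in U$, and $e+tw>0$ for each of them. This applies to $d^{k-1}-1$ lines.

On the remaining line, $w>0$ and $\nu\geq 1$. The polynomial (\ref{line}) is positive at $t=0$, is at most $\varepsilon\varphi(1)-1<0$ at $t=1$, and is positive for large $t$. This gives two more positive zeros.

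All the points found are distinct. Indeed, $x$ determines $t=x_1-1\neq 0$, hence $w$, and hence $\mu$. Their number is $d(d^{k-1}-1)+2$, as required.
\end{proof}

\gap

\noindent{\bf Concluding Remarks.} The results above determine which ordered sets are solution sets of strong $M$-tensor complementarity problems, and how long their chains can be. They also show that $N(m,n)/m^{n-1}\rightarrow 1$ as $m\rightarrow\infty$, uniformly in $n\geq 3$. We have not found the exact values of $N(m,n)$ and $P(m,n)$ when $m\geq 4$ and $n\geq 3$. In particular, we do not know whether $N(m,n)/m^{n-1}\rightarrow 1$ as $n\rightarrow\infty$ for a fixed $m\geq 4$.

\end{document}
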